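# Minimal local controllability problem on nonlinear structural descriptor systems with forbidden equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many inputs are needed to control a nonlinear descriptor network near an equilibrium when some equations cannot receive inputs. The linear part is assumed to be solvable and generic, and each equation is nonlinear only in variables that also enter it linearly. Trajectories are smooth and small together with their derivatives. First, we give necessary and sufficient conditions for local controllability in finite time and in small time. They hold for every graph, any number of inputs, almost every quadratic part, and arbitrary higher-order terms. Second, we show that a structure is locally controllable in finite time on a nonempty open set of parameters exactly when it satisfies a reachability condition and a second-order version of Hall's condition. Third, we compute the least number of inputs with this property in randomized polynomial time. This number can be $1$ when the matching formula of the linear theory gives half the state dimension. The linear formula remains the answer if controllability is required for almost all parameters.

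## I. Introduction

Structural controllability [1] is widely used to decide how a large network should be actuated, because it requires only the graph of the network. For a linear system, the least number of inputs is given by a maximum matching [2]. For a nonlinear network, this number describes only the linearization. Results that go beyond the linearization are of two kinds:

- Structural results. Graph conditions are known for accessibility [7], which is weaker than controllability. For homogeneous polynomial dynamics of odd degree, [8] gives necessary conditions for controllability and a separate sufficient condition.
- Analytic results for a given system. These include sufficient conditions [9] and tests based on quadratic forms [10], [11]. With one input, quadratic terms cannot restore small-time controllability [12]. With several inputs, [13] gives quadratic conditions that are necessary but not sufficient.

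To our knowledge, neither kind characterizes the graphs that admit local controllability when the matching condition fails.

We study this question for the descriptor system
$$F\dot x=Ax+r(x)+Bu,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{1}$$
where $F$ may be singular and $r(x)=O(|x|^2)$. For $r=0$, Murota [4] characterized structural controllability. Terasaki and Sato [5] solved the problem MCP0 of minimizing the number of columns of $B$. In [6], they added forbidden equations, which cannot receive inputs, following the forbidden nodes of [3]. In the linear case, forbidding equations can destroy feasibility but does not otherwise change the optimum.

The motivating example in [6] is a kinematic equation. It already shows what the linear theory misses. Consider $p$ particles with nonlinear friction,
$$\dot z_j=v_j,\qquad \dot v_j=-\gamma_jv_j+\kappa_jv_j^2+(Bu)_j,\qquad j=1,\dots,p, \tag{2}$$
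where the equations for $\dot z_j$ are forbidden. The linear theory requires $p$ inputs. We will see that one common force suffices on an open set of parameters.

This paper makes the following contributions. Throughout, the linear part is solvable, $r_i$ depends only on variables that occur in the $i$-th row of $A$, and local controllability refers to smooth trajectories that are small in $C^k$.

- For a generic linear part and almost every quadratic part, we characterize local controllability in finite time and in small time (Theorem 1). In particular, terms of order three and higher are then irrelevant.
- We characterize the structures that are locally controllable in finite time on a nonempty open set of parameters (Theorem 2). Besides reachability, every set of equations with positive matching deficiency must carry strictly more independent quadratic terms than that deficiency.
- We solve the corresponding MCP0 with forbidden equations in randomized polynomial time (Theorems 3 and 4). The optimal value reduces to that of [6] when $r=0$. In general it can be much smaller, and it can depend on the forbidden set.

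The sufficiency proofs use power series expansion and the return method [14]. The necessity proofs follow the strategy of drifts and interpolation inequalities in [12], [13]. The new ingredient there is Lemma 3, in which the Dulmage–Mendelsohn (DM) decomposition controls the nonlinear remainders on an arbitrary graph.

Section II collects the tools, and Section III formulates the problem. Section IV contains the analysis and the algorithm, and Section V concludes.

## II. Basic concepts of graph theory and linear algebra

Consider a bipartite graph whose two node classes are called rows and columns. We write $\nu(\cdot)$ for the size of a maximum matching. Fix such a matching, and let $V_0$ be the set of nodes reached by alternating paths from unmatched columns. Let $W$ and $Z$ be the rows and the columns outside $V_0$. The following facts belong to the DM decomposition [4].

- **(D1)** The rows in $W$ are adjacent only to columns in $Z$.
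- **(D2)** $Z$ can be matched into $W$.
- **(D3)** Every nonempty set $T$ of rows in $V_0$ has at least $|T|+1$ neighbors in $V_0$. In particular, the rows in $V_0$ can be matched into the columns in $V_0$.

If all rows are matched, then $W\cup Z$ is the union of the consistent DM components. An edge inside $W\cup Z$ then belongs to a perfect matching of that subgraph exactly when it lies inside one component.

We also use three classical results.

**Proposition 1** (Rado [16])**.** Subspaces $S_1,\dots,S_n$ of a vector space have linearly independent representatives if and only if $\dim\sum_{i\in T}S_i\ge|T|$ for every index set $T$.

**Proposition 2** (Bárány [17])**.** If a vector of $\mathbb R^q$ lies in the convex cone generated by each of the sets $S_1,\dots,S_q$, then it lies in the cone generated by some $s_1\in S_1,\dots,s_q\in S_q$.

**Proposition 3** (Forney [18])**.** Every subspace of row vectors over $\mathbb R(s)$ has a minimal polynomial basis. This basis has full row rank at every $s\in\mathbb C$, and the leading coefficient vectors of its rows are linearly independent.

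## III. Problem Settings

A *structure* for (1) consists of the following data:

- zero patterns of $F$, $A$, and $B$;
- sets $N_i\subseteq\{j\mid A_{ij}\text{ is a free entry}\}$ for $i=1,\dots,n$;
- for each $i$, a symmetric zero pattern on $N_i\times N_i$ whose diagonal entries are free.

The function $r_i$ is smooth near $0$, depends only on $x_{N_i}$, and satisfies
$$r_i(x)=x^\top Q_ix+O(|x_{N_i}|^3),$$
where $Q_i$ is symmetric and has the given pattern. Thus $N_i=\emptyset$ declares the $i$-th equation linear. The *parameters* are the free entries of the linear part $(F,A,B)$ and of $Q=(Q_1,\dots,Q_n)$. The higher-order terms are otherwise arbitrary.

As in [6], the bipartite graph $G$ has the equations $R=\{1,\dots,n\}$ as rows, and the states $X$ and inputs $U$ as columns. Its edges are the free entries of $F$, $A$, and $B$. Those of $F$ are called s-arcs. The subgraphs $G_{A-sF}$, $G_{[A|B]}$, and $G_A$ correspond to the indicated matrices. We assume solvability, that is, $\nu(G_{A-sF})=n$.

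Solutions of descriptor systems may depend on derivatives of the input. We therefore use $C^\infty$ solutions $w=(x,u)$ and the behavioral form of controllability [19].

**Definition.** System (1) is *locally controllable in time $\tau$* if, for all $k$ and $\varepsilon>0$, there are $k'$ and $\eta>0$ with the following property. For any solutions $w^0,w^1$ on $[0,\tau]$ with $C^{k'}$ norms below $\eta$, there is a solution $w$ with $\|w\|_{C^k}<\varepsilon$ that equals $w^0$ near $0$ and $w^1$ near $\tau$. The system is *locally controllable* (LC) if this holds for some $\tau>0$, and *small-time locally controllable* (STLC) if it holds for all $\tau>0$.

For $F=I_n$, this gives steering between any two states near $0$. Our negative results also exclude this weaker property for inputs that are small in a suitable $C^k$ norm; see (6).

A structure is *structurally LC* if there is a nonempty open set of parameters on which (1) is LC for every choice of the higher-order terms. For linear structures, this is the usual structural controllability. Given a set $\mathcal F\subseteq R$ of forbidden equations, our problem is
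$$\begin{cases}\text{minimize}& m\ge1\ \text{ over the }n\times m\text{ patterns of }B\\ \text{subject to}&\text{I) the structure is structurally LC,}\\ &\text{II) the rows of }B\text{ in }\mathcal F\text{ are zero.}\end{cases}\tag{3}$$

For instance, in (2), the set $\mathcal F$ consists of the kinematic equations, for which $N_i=\emptyset$. The equation for $\dot v_j$ has $N_i=\{v_j\}$. The unit coefficients in (2) are obtained from generic ones by scaling.

## IV. Analysis and Algorithm

Put
$$P(s)=[A-sF\mid B],\qquad \Gamma(s)=(sF-A)^{-1}B,\qquad D=d/dt.$$
For $N\subseteq X$, let $\Gamma_N$ consist of the rows of $\Gamma$ in $N$. Let $W_N$ and $Z_N$ be the sets $W$ and $Z$ of Section II for the graph $G$ with the columns $N$ deleted.

The reachability condition of the linear theory [4] is:

**a)** No consistent DM component of $G$ contains an s-arc.

To measure the quadratic terms, define real vector spaces of rational $m\times m$ matrices by
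$$L_i=\{\Gamma(-s)^\top Q_i\Gamma(s)\mid Q_i\text{ has the given pattern}\}.$$
For $T\subseteq R$, multiplication by $\det(sF-A)\det(-sF-A)$ expresses $\dim\sum_{i\in T}L_i$ as the rank of a matrix with entries polynomial in $(F,A,B)$. Let $\rho(T)$ be the generic, that is, largest, value of this rank.

We also need the offsets of Pryce [15]. Give each edge $(i,j)$ of $G_{A-sF}$ the weight $\sigma_{ij}=1$ if it is an s-arc, and $\sigma_{ij}=0$ otherwise. By duality for the assignment problem, there are integers $c_i,d_j\ge1$ with $d_j-c_i\ge\sigma_{ij}$ on all edges and equality on a perfect matching. Define $J_{ij}=F_{ij}$ if $d_j-c_i=1$, $J_{ij}=-A_{ij}$ if $d_j=c_i$, and $J_{ij}=0$ otherwise.

**Lemma 1.** Outside the zero set of a nonzero polynomial, the linear part has the following properties.

1. Every submatrix of $P(s)$ over $\mathbb R(s)$, and every submatrix of $P(0)$, has rank equal to the maximum matching size of its graph.
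2. $J$ is nonsingular, and $\dim\sum_{i\in T}L_i=\rho(T)$ for all $T$.
3. If a) holds, then $\operatorname{rank}P(z)=n$ for all complex $z\ne0$. If a) fails, then $y_0^\top P(z)=0$ for some $z\in\mathbb C$ and some $y_0\neq0$ supported in $W_\emptyset$.

We call such a linear part *generic*.

*Proof.* Properties 1 and 2 require finitely many nonzero polynomials not to vanish. By Section II, the generic determinant of $P(s)[W_\emptyset,Z_\emptyset]$ is constant in $s$ exactly when a) holds. If a) fails, a root of this determinant gives $z$ and $y_0$, by (D1).

Suppose that a) holds and $y^\top P(z)=0$ with $y\ne0$ and $z\ne0$. Then $T=\operatorname{supp}y\setminus W_\emptyset$ is nonempty. By (D1) and (D3), at least $|T|+1$ columns $j$ impose a nontrivial linear equation $\sum_{i\in T}y_iP_{ij}(z)=0$. These equations involve disjoint sets of parameters. The pairs $(z,y_T)$, with $y_T$ taken up to scale, form a family of dimension $|T|$. Hence the complex parameters admitting such a pair lie in a proper algebraic subset. $\square$

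Define the adjoint spaces
$$\mathcal Y=\{y(\cdot)\mid F^\top\dot y+A^\top y=0,\ B^\top y=0\},\qquad Y=\{y\in\mathbb R^n\mid y^\top P(0)=0\}.$$
The space $\mathcal Y$ is finite-dimensional, is invariant under translation, and consists of real exponential polynomials. The space $Y$ consists of its constant elements. If $F\dot x=Ax+Bu+g$ and $y\in\mathcal Y$, then
$$\frac{d}{dt}\,y^\top Fx=y^\top g. \tag{4}$$
Write $Q_y=\sum_iy_iQ_i$, and let $N(y)$ be the union of the sets $N_i$ with $y_i\not\equiv0$. A *pulse* is a compactly supported smooth solution of the linearized equation $P(D)w=0$.

The next lemma provides one test for controllability and one against it.

**Lemma 2.** Let the linear part be generic, and let $q=\dim\mathcal Y$.

1. Suppose that every nonzero $y\in\mathcal Y$ admits a pulse supported in $(0,\theta)$ with
$$\int x^\top Q_{y(t)}x\,dt<0. \tag{5}$$
Then (1) is locally controllable in every time $\tau>q(q+1)\theta$.
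2. Suppose that, for some nonzero $y\in\mathcal Y$ and some $k,\varepsilon,C$, all solutions on $[0,\tau]$ with $Fx(0)=0$ and $\|w\|_{C^k}<\varepsilon$ satisfy
$$y(\tau)^\top Fx(\tau)\ge-C|Fx(\tau)|^2. \tag{6}$$
Then (1) is not locally controllable in time $\tau$.

*Proof.* **Step 1: a state-space form.** Let $E_i=0$ be the $i$-th equation of $F\dot x-Ax-r(x)-Bu=0$, and let $c=\max_ic_i$. Let the jet $\xi$ collect $x_j^{(l)}$ for $l<d_j$ and $u^{(l)}$ for $l<c$. Put $v=u^{(c)}$.

The equations $E_i^{(c_i)}=0$ are affine in the derivatives $x_j^{(d_j)}$, with coefficient matrix $J$ at the origin. They therefore define a smooth control system $\dot\xi=\varphi(\xi,v)$ near $0$. The equations $E_i^{(l)}=0$ with $l<c_i$ involve only $\xi$ and define an invariant set $\mathcal M$.

Assign the level $l-c_i$ to $E_i^{(l)}$ and the level $l-d_j$ to $x_j^{(l)}$. An equation involves no state derivative of a higher level. At the origin, the Jacobian of the equations of one level with respect to the state derivatives of that level consists of rows of $J$. Hence $\mathcal M$ is a manifold near $0$.

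Small solutions of (1) correspond to small trajectories on $\mathcal M$ with smooth $v$. The construction commutes with linearization. Thus $\mathcal T=T_0\mathcal M$ is the space of jets of solutions of the linearized equation.

**Step 2: the linearly unreachable directions.** Let $\mathcal R\subseteq\mathcal T$ be the space of jets that the linearized system reaches from $0$ at time $\tau$ with $v\in C_c^\infty(0,\tau)$. Put $\lambda_y(\xi)=y(\tau)^\top Fx$. We claim that $y\mapsto\lambda_y$ is an isomorphism from $\mathcal Y$ onto the annihilator of $\mathcal R$ in $\mathcal T^*$.

For $g\in C_c^\infty((0,\tau);\mathbb R^n)$, solve $F\dot x=Ax+g$ from rest with $u=0$. Let $\mathcal Eg\in\mathcal T$ be the jet at $\tau$. By (4), $\lambda_y(\mathcal Eg)=\int y^\top g\,dt$, and $\lambda_y$ vanishes on $\mathcal R$. This proves injectivity.

Next, $\mathcal T=\mathcal R+\operatorname{im}\mathcal E$. Indeed, the $u$-part of a jet can be removed by an element of $\mathcal R$. What remains is the jet of a solution with $u=0$. Cutting this solution off near $t=0$ writes its jet as $\mathcal Eg$.

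Now let $\lambda$ annihilate $\mathcal R$. By variation of constants, $\lambda(\mathcal Eg)=\int y^\top g\,dt$ for an exponential polynomial $y$. Taking $g=F\dot\chi-A\chi$ and $g=Bu$, with $\chi$ and $u$ compactly supported, shows that $y\in\mathcal Y$. Then $\lambda-\lambda_y$ vanishes on $\mathcal R+\operatorname{im}\mathcal E$. The claim follows, and $\mathcal T/\mathcal R\cong\mathcal Y^*$.

**Step 3: statement 1.** The integral in (5) associates an element of $\mathcal Y^*$ with each pulse. By the hypothesis and translation invariance, the elements associated with pulses in any interval of length $\theta$ lie in no closed half-space through $0$. They therefore generate $\mathcal Y^*$ as a convex cone.

Take $q+1$ vectors that positively span $\mathcal Y^*$, and apply Proposition 2 to each, using $q(q+1)$ disjoint intervals. We obtain pulses $w_l=(x_l,u_l)$ with disjoint supports in $(0,\tau)$ whose associated elements positively span $\mathcal Y^*$. If $q=0$, no pulses are needed. Choose also compactly supported controls $\bar v_l$ whose linearized endpoints $\bar\xi_l$ span $\mathcal R$.

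Starting from $\xi=0$, apply
$$v=h\sum_l\sqrt{\alpha_l}\,u_l^{(c)}+h^2\sum_l\beta_l\bar v_l,\qquad \alpha_l>0.$$
Identify $\mathcal M$ locally with $\mathcal T$ by a linear projection. The term of order $h$ in the solution is a pulse, so it vanishes near $\tau$. Since the supports are disjoint, the term of order $h^2$ solves the linearized equation with the additional forcing $\sum_l\alpha_lg_l$, where $g_l=(x_l^\top Q_ix_l)_i$. Thus $h^{-2}\xi(\tau)$ extends smoothly to $h=0$, with value
$$\sum_l\alpha_l\,\mathcal Eg_l+\sum_l\beta_l\bar\xi_l .$$
By Step 2, this linear map is onto $\mathcal T$ and has a zero with all $\alpha_l>0$. By the implicit function theorem, for each small $h>0$, the map $(\alpha,\beta)\mapsto\xi(\tau)$ has a nearby zero at which it is a submersion. Fix $h$ so that the corresponding solution has $C^k$ norm below $\varepsilon/2$.

Given $w^0$ and $w^1$, start instead from the jet of $w^0$ at $0$. Add to $v$ the controls of $w^0$ and $w^1$, multiplied by cutoff functions that equal $1$ near $0$ and near $\tau$, respectively, and have disjoint supports. For $k'$ large and $\eta$ small, this changes the endpoint map by a uniformly small amount near its zero. By Brouwer's theorem, the new map attains the jet of $w^1$ at $\tau$ at a nearby point. The resulting solution has $C^k$ norm below $\varepsilon$. By uniqueness for $\dot\xi=\varphi(\xi,v)$, it equals $w^0$ near $0$ and $w^1$ near $\tau$.

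**Step 4: statement 2.** Since $\lambda_y\ne0$ on $\mathcal T$, there are points $\xi_h\in\mathcal M$ with $|\xi_h|=O(h)$ and $\lambda_y(\xi_h)=-h+O(h^2)$. Solving backward with $v=0$ gives solutions $w^1$ that tend to zero in every $C^{k'}$ as $h\downarrow0$. For small $h$, inequality (6) prevents them from being reached from $w^0=0$. $\square$

To prove (6), we must show that the variables $x_N$ nearly obey their linearized relations. The error has to be small compared with $x_N$ itself, although other variables may be much larger.

Take a minimal basis of the row vectors that annihilate $\Gamma_N(s)$, and divide each row of degree $e$ by $(s+1)^e$. The resulting matrix $\Lambda_N(s)$ is proper and has no pole other than $-1$. By Proposition 3, it has full row rank on the imaginary axis and at infinity. For all but finitely many $\omega$,
$$\ker\Lambda_N(\mathrm i\omega)=\operatorname{im}\Gamma_N(\mathrm i\omega).$$
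Define
$$K_N=\ker\Lambda_N(\infty)=\lim_{s\to\infty}\operatorname{im}\Gamma_N(s)\subseteq\mathbb R^N.$$
This is the space of directions in which fast inputs move $x_N$.

Rational matrices in $D$ act on distributions supported in $[0,\infty)$ by causal convolution. A tilde denotes extension by zero outside $[0,\tau]$.

**Lemma 3.** Let the linear part be generic, $N\subseteq X$, and $\tau>0$. There are $k,\varepsilon,C$ such that every solution on $[0,\tau]$ with $Fx(0)=0$ and $\|w\|_{C^k}<\varepsilon$ satisfies
$$\|\Lambda_N(D)\tilde x_N\|_{L^2(\mathbb R)}\le C\Big(|Fx(\tau)|+\|x_N\|_{L^2(0,\tau)}^{9/8}\Big).$$

*Proof.* Write $W=W_N$ and $Z=Z_N$. Let $P_W$ consist of the rows of $P$ in $W$, and let $S$ be the projection $w\mapsto x_N$. By (D2) and Lemma 1, $P[W,Z]$ has a rational left inverse.

The rows of $\Lambda_NS$ annihilate $\ker P(s)$, so $\Lambda_NS=\Pi P$ for a rational matrix $\Pi$. Restrict this identity to the columns outside $N\cup Z$. On these columns, $P_W$ vanishes by (D1), and the other rows are independent by (D3). Hence $\Pi$ involves only rows in $W$. We obtain rational matrices $\Pi_1,\Pi_2,\Pi_3$ such that, identically in $w$,
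$$w_Z=\Pi_1P_Ww+\Pi_2x_N,\qquad \Lambda_Nx_N=\Pi_3P_Ww. \tag{7}$$

Let $\bar w=w_{N\cup Z}$ and $g=r_W(x)$. By (D1) and the assumption on the sets $N_i$, the vector $g$ is a function of $\bar w$ alone, and it vanishes to second order. Since $Fx(0)=0$, we have
$$P_W(D)\tilde w=-\tilde g+(Fx(\tau))_W\,\delta_\tau,$$
where $\delta_\tau$ is the Dirac mass at $\tau$.

Let $e\ge1$ bound the degrees of the polynomial parts of the matrices $\Pi_l$. Write $\|\cdot\|_j$ for the norm of $H^j(0,\tau)$, and put $\psi=\Lambda_N(D)\tilde x_N\in L^2(\mathbb R)$. On the open intervals $(0,\tau)$ and $(\tau,\tau+1)$, a polynomial part acts by ordinary differentiation. A strictly proper part acts by convolution with a locally bounded kernel. Thus (7) gives
$$\|\bar w\|_0\le C(\|x_N\|_e+\|g\|_e),\qquad \|\psi\|_{L^2(0,\tau+1)}\le C(\|g\|_e+|Fx(\tau)|). \tag{8}$$

Take $k=4e$ and $\varepsilon\le1$. Since $H^e$ is an algebra, $\|g\|_e\le C\|\bar w\|_e^2$. The interpolation inequality $\|f\|_e\le C\|f\|_0^{3/4}\|f\|_{4e}^{1/4}$ then yields
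$$\|g\|_e\le C\|\bar w\|_0^{3/2},\qquad \|x_N\|_e\le C\|x_N\|_0^{3/4}.$$
For small $\varepsilon$, the term $\|\bar w\|_0^{3/2}$ can be absorbed in the first inequality of (8). Hence $\|\bar w\|_0\le C\|x_N\|_0^{3/4}$, and so $\|g\|_e\le C\|x_N\|_0^{9/8}$. The second inequality of (8) now gives the required bound on $(0,\tau+1)$.

Finally, $\psi=0$ for $t<0$. On $(\tau,\infty)$, it belongs to a fixed finite-dimensional space of polynomials times $e^{-t}$. Its norm there is therefore at most a constant times its norm on $(\tau,\tau+1)$. $\square$

### A. Criteria for local controllability

For $y\in Y$ and real $\omega$ with $\det(\mathrm i\omega F-A)\ne0$, define the Hermitian matrix
$$H_y(\omega)=\Gamma(\mathrm i\omega)^*Q_y\Gamma(\mathrm i\omega).$$
Consider the following conditions. A form on the zero space counts as positive definite.

- **(C1)** For every nonzero $y\in Y$, the matrix $H_y(\omega)$ has a negative eigenvalue for some $\omega$.
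- **(C2)** There is no nonzero $y\in\mathcal Y$ such that $Q_{y(0)}$ is positive definite on $K_{N(y)}$.

**Theorem 1.** Fix a generic linear part. For every $Q$ outside a set of Lebesgue measure zero, and for every choice of the higher-order terms:

1. System (1) is LC if and only if a) and (C1) hold.
2. System (1) is STLC if and only if (C2) holds.

The sufficiency in 1 and the necessity in 2 hold for every $Q$.

*Proof.* **Step 1: obstructions.** Let $\mathcal O_1$ be the set of $Q$ for which there are a nonzero $y\in Y$ and $\mu>0$ such that
$$H_y(\omega)\succeq2\mu\,\Gamma_{N(y)}(\mathrm i\omega)^*\Gamma_{N(y)}(\mathrm i\omega)\quad\text{for all }\omega.$$
Let $\mathcal O_2$ be the set of $Q$ for which (C2) fails. Both sets are open, because $Q_y$ is supported on $N(y)\times N(y)$.

For a nonzero $y\in\mathcal Y$, write $N=N(y)$, $a=\|x_N\|_{L^2(0,\tau)}$, and $\psi=\Lambda_N(D)\tilde x_N$. Suppose that, for some $\mu>0$ and all smooth $x$,
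$$\int_0^\tau x^\top Q_{y(t)}x\,dt\ge\mu a^2-C\|\psi\|_{L^2}^2. \tag{9}$$
For the solutions in Lemma 3, identity (4) then gives
$$y(\tau)^\top Fx(\tau)\ge\mu a^2-C\varepsilon a^2-Ca^{9/4}-C|Fx(\tau)|^2,$$
where $C\varepsilon a^2$ bounds the terms of $y^\top r$ of order at least three. For small $\varepsilon$, this implies (6). So (9) excludes local controllability in time $\tau$. We establish (9) in three cases.

*Condition a) fails.* Take $z$ and $y_0$ from Lemma 1. Let $y$ be a nonzero real or imaginary part of $e^{-zt}y_0$. By (D1), $N\subseteq Z_\emptyset$. Since $P[W_\emptyset,Z_\emptyset]$ is nonsingular, $\Gamma_N=0$. Thus $\Lambda_N$ is constant and invertible, and (9) holds for every $\tau$.

*$Q\in\mathcal O_1$.* The distance from $\zeta\in\mathbb C^N$ to $\ker\Lambda_N(\mathrm i\omega)$ is at most $C|\Lambda_N(\mathrm i\omega)\zeta|$, uniformly in $\omega$. Hence, for almost every $\omega$ and all $\zeta$,
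$$\zeta^*Q_y\zeta\ge\mu|\zeta|^2-C|\Lambda_N(\mathrm i\omega)\zeta|^2.$$
Plancherel's theorem gives (9) for every $\tau$.

*$Q\in\mathcal O_2$.* There are $\mu,C_0>0$ such that, for all real $\zeta$ and all small $t$,
$$\zeta^\top Q_{y(t)}\zeta\ge2\mu|\zeta|^2-C_0|\Lambda_N(\infty)\zeta|^2.$$
The strictly proper part of $\Lambda_N$ has a bounded kernel. Therefore
$$\|\Lambda_N(\infty)x_N\|_{L^2(0,\tau)}\le\|\psi\|_{L^2}+C_1\tau a,$$
with $C_1$ independent of $\tau$. This gives (9) for all small $\tau$.

**Step 2: the exceptional set.** For $\sigma\in\{-1,0,1\}^n$, let $I_\sigma=(\sigma_iI_{N_i})_i$. This is an admissible value of $Q$. For $\mathcal O\in\{\mathcal O_1,\mathcal O_2\}$, consider
$$\{Q\notin\mathcal O\mid Q+tI_\sigma\in\mathcal O\text{ for all }t>0\}.$$
This set is Borel because $\mathcal O$ is open. It is empty if $I_\sigma=0$. Otherwise, it meets each line in the direction $I_\sigma$ at most once, so it is null by Fubini's theorem. Let $\mathcal N$ be the union of these finitely many sets, and let $Q\notin\mathcal N$.

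Suppose that (C1) fails, so that $H_y(\omega)\succeq0$ for some nonzero $y\in Y$ and all $\omega$. Take $\sigma=\operatorname{sign}y$. Replacing $Q$ by $Q+tI_\sigma$ adds $t\sum_i|y_i|I_{N_i}$ to $Q_y$, and this matrix is positive definite on $\mathbb R^{N(y)}$. Hence $Q+tI_\sigma\in\mathcal O_1$ for all $t>0$, and so $Q\in\mathcal O_1$. Together with Step 1, this proves necessity in both statements.

**Step 3: sufficiency in 1.** Let $y\in Y$ be nonzero. By (C1), there are $\omega_0\ne0$ and $\zeta\in\mathbb C^m$ with $\zeta^*H_y(\omega_0)\zeta<0$. Put $\Delta(s)=\det(sF-A)$. Take a nonzero real $\chi\in C_c^\infty(0,1)$ and set $\phi(t)=\chi(t/L)\operatorname{Re}(\zeta e^{\mathrm i\omega_0t})$. Then
$$w=\big(\operatorname{adj}(DF-A)B\phi,\ \Delta(D)\phi\big)$$
is a pulse, and
$$\lim_{L\to\infty}\frac1L\int x^\top Q_yx\,dt=\frac12|\Delta(\mathrm i\omega_0)|^2\,\zeta^*H_y(\omega_0)\zeta\int\chi^2\,dt<0.$$

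By a) and Lemma 1, every nonzero element of $\mathcal Y$ is a polynomial, and its leading coefficient lies in $Y$. Take a pulse as above for that coefficient and translate it far enough to the right. It then satisfies (5), and it does so for all nearby elements of $\mathcal Y$. Compactness of the unit sphere of $\mathcal Y$ gives a common $\theta$, and Lemma 2 applies. This argument does not use $Q\notin\mathcal N$.

**Step 4: sufficiency in 2.** Let $Q\notin\mathcal O_2\cup\mathcal N$. Fix $\theta>0$ and a nonzero $y\in\mathcal Y$, and put $N=N(y)$. Choose $t_0\in(0,\theta)$ such that $y_i(t_0)\ne0$ whenever $y_i\not\equiv0$. If $Q_{y(t_0)}$ were positive semidefinite on $K_N$, the argument of Step 2 applied to $y(\cdot+t_0)$ would give $Q\in\mathcal O_2\cup\mathcal N$. So there is $\zeta\in K_N$ with $\zeta^\top Q_{y(t_0)}\zeta<0$.

The rational vector $\zeta-\Lambda_N^\top(\Lambda_N\Lambda_N^\top)^{-1}\Lambda_N\zeta$ lies in $\operatorname{im}\Gamma_N(s)$ and tends to $\zeta$ at infinity. Clearing denominators gives a polynomial vector $\pi(s)\in\ker P(s)$ whose $N$-part is $s^e\zeta$ plus terms of lower degree. The pulse $\pi(D)\chi((t-t_0)/h)$ satisfies
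$$\int x^\top Q_{y(t)}x\,dt=h^{1-2e}\Big(\zeta^\top Q_{y(t_0)}\zeta\int(\chi^{(e)})^2\,dt+O(h)\Big).$$
For small $h>0$, this is negative and the support lies in $(0,\theta)$. Since $\theta$ is arbitrary, Lemma 2 shows that (1) is STLC. $\square$

For instance, consider (2) with $p=2$ and one input with coefficients $b_1,b_2$. Then $Y$ is one-dimensional and, up to a constant factor,
$$H_y(\omega)=\frac{\kappa_1b_1}{\omega^2+\gamma_1^2}-\frac{\kappa_2b_2}{\omega^2+\gamma_2^2}.$$
For almost all parameters, the system is LC exactly when
$$(\kappa_1b_1-\kappa_2b_2)(\kappa_1b_1\gamma_2^2-\kappa_2b_2\gamma_1^2)<0.$$
In that case, slow and fast oscillations move the linearly uncontrollable coordinate in opposite directions. The system is almost never STLC, since $K_{N(y)}$ is a line.

### B. Feasible solutions of Problem (3)

We now pass from parameter values to the structure. For $T\subseteq R$, let $\delta(T)$ be $|T|$ minus the maximum size of a matching of rows of $T$ in $G_{[A|B]}$. The linear theory requires $\delta(T)=0$ for all $T$, which is Hall's condition. Its second-order version is:

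**b)** $\delta(T)<\rho(T)$ for every $T\subseteq R$ with $\delta(T)>0$.

Let $p_i$ be the $i$-th row of $P(0)$. For $\ell_i\in L_i$, write $\ell_y=\sum_iy_i\ell_i$ and $\ell_Y=\{\ell_y\mid y\in Y\}$. Let $Y_T$ be the subspace of $Y$ supported in $T$. For a generic linear part, $\dim Y_T=\delta(T)$.

**Lemma 4.** For a generic linear part, b) holds if and only if there are $\ell_i\in L_i$ such that

1. the vectors $(p_i,\ell_i)$ are linearly independent, that is, $y\mapsto\ell_y$ is injective on $Y$; and
2. no nonzero $L_j$ is contained in $\ell_Y$.

*Proof.* Assume b). The subspaces $S_i=\mathbb Rp_i\oplus L_i$ satisfy
$$\dim\sum_{i\in T}S_i=|T|-\delta(T)+\rho(T)\ge|T|.$$
Let $L_j\ne0$ and $S_0=0\oplus L_j$. Then $\dim(S_0+\sum_{i\in T}S_i)\ge|T|+1$. This follows from b) if $\delta(T)>0$, and from $L_j\neq0$ if $\delta(T)=0$.

Proposition 1 gives independent representatives of $S_1,\dots,S_n$, and also of $S_0,\dots,S_n$. After a perturbation and scaling, the representative of $S_i$ for $i\ge1$ has the form $(p_i,\ell_i)$. Thus property 1 holds on a nonempty Zariski open set of tuples $(\ell_i)$. So does its conjunction with property 2 for any one $j$. These sets intersect.

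Conversely, assume 1 and 2, and let $\delta(T)>0$. The image of $Y_T$ is a subspace of $\sum_{i\in T}L_i$ of dimension $\delta(T)$. Hence $L_j\ne0$ for some $j\in T$. This $L_j$ is not contained in the image, so $\rho(T)>\delta(T)$. $\square$

**Theorem 2.** A structure is structurally LC if and only if a) and b) hold. Moreover, for every choice of the higher-order terms:

1. If a) or b) fails, then (1) is not LC for any generic linear part and almost every $Q$.
2. If a) holds and $\delta(R)=0$, then (1) is STLC for every generic linear part and every $Q$.
3. If $\delta(R)>0$, then (1) fails to be LC on some nonempty open set of parameters.

*Proof.* Fix a generic linear part. Suppose that $\delta(T)\ge\max\{1,\rho(T)\}$ for some $T$. For any $Q$, put $\ell_i=\Gamma(-s)^\top Q_i\Gamma(s)$, so that $\ell_y(\mathrm i\omega)=H_y(\omega)$. The map $Y_T\to\sum_{i\in T}L_i$ either has a nonzero kernel or is bijective. In the second case, its image contains $\sum_{i\in T}\Gamma(-s)^\top I_{N_i}\Gamma(s)$, which is nonzero and positive semidefinite on the imaginary axis. In both cases (C1) fails. Theorem 1 now gives statement 1, and hence the necessity of a) and b).

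Conversely, assume a) and b), and take $\ell_i$ as in Lemma 4. There is a linear functional $f_0$ on $\sum_iL_i$ that vanishes on $\ell_Y$ but on no nonzero $L_j$. For each nonzero $L_j$, choose $e_j\in L_j$ with $f_0(e_j)\neq0$.

The elements of $\sum_iL_i$ that are positive semidefinite on the imaginary axis form a closed convex cone $\mathcal C$ containing no line. Choose a functional $f_1$ that is positive on $\mathcal C\setminus\{0\}$. Put $f^t=f_0+tf_1$ and
$$\ell_j^t=\ell_j-\frac{t\,f_1(\ell_j)}{f^t(e_j)}\,e_j\in L_j,$$
with $\ell_j^t=0$ when $L_j=0$. Then $f^t(\ell_j^t)=f_0(\ell_j)$. Hence $f^t(\ell^t_y)=0$ for all $y\in Y$.

The map $y\mapsto\ell_y^t$ is rational in $t$ and injective at $t=0$. It is therefore defined and injective for all but finitely many $t$. For large $t$, the functional $f^t$ is positive on $\mathcal C\setminus\{0\}$. Consequently $\ell_y^t\notin\mathcal C$ for every nonzero $y\in Y$. Any $Q$ that represents $(\ell_i^t)$ thus satisfies (C1).

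The generic linear parts form an open set on which $Y$ varies continuously. By compactness of the unit sphere of $Y$, condition (C1) persists for all nearby parameters. The sufficiency in Theorem 1 shows that the structure is structurally LC.

In statement 2, we have $\mathcal Y=0$, and Lemma 2 applies with $q=0$.

For statement 3, take $y\in Y$ of maximal support and $Q=I_{\operatorname{sign}y}$. By property 1 of Lemma 1, this support is the same for all generic linear parts. For all nearby parameters, there is therefore a nearby $y'\in Y$ with the same support such that $Q_{y'}$ is positive definite on $\mathbb R^{N(y)}$. Then $Q\in\mathcal O_1$, and Step 1 in the proof of Theorem 1 applies. $\square$

Thus the conditions of the linear theory characterize local controllability for almost all parameters. Conditions a) and b) characterize when it can hold in a way that survives small changes of all parameters.

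### C. Optimal value for Problem (3)

Let $B^{(m)}$ be the $n\times m$ pattern whose entries are all free outside the rows $\mathcal F$. Let $\delta_m$ and $\rho_m$ be the corresponding functions. Define $\delta_A$ like $\delta$, using $G_A$. The deficiency form of Hall's theorem gives
$$\delta_m(T)=\max\{\delta_A(T\cap\mathcal F),\ \delta_A(T)-m\}. \tag{10}$$

For $B^{(m)}$, condition a) does not depend on $m\geq1$. It says that every DM component of $G_{A-sF}$ with an s-arc is reached by an alternating path from an equation outside $\mathcal F$. The path may start at an algebraic equation in another component, a case not covered by the condition in [6, Theorem 1].

Put $\bar m=\max\{1,n-|\mathcal F|\}$.

**Theorem 3.** Problem (3) is feasible if and only if $B^{(\bar m)}$ satisfies a) and b). In that case, its optimal value is
$$m^*=\min\{m\ge1\mid \delta_m(T)<\rho_m(T)\text{ for all }T\text{ with }\delta_m(T)>0\},$$
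and $B^{(m^*)}$ is an optimal solution.

*Proof.* Adding free entries to $B$ preserves a) and does not increase $\delta$. It does not decrease $\rho$, since a generic rank is at least the rank at any specialization. By Theorem 2, if some $n\times m$ pattern is feasible, then so is $B^{(m)}$.

For $m>\bar m$, a generic matrix with pattern $B^{(m)}$ has the form $\bar BM$, where $\bar B$ has pattern $B^{(\bar m)}$ and $M$ has full row rank. Multiplication by $M$ preserves the ranks of all sets of rows of $[A\mid\bar B]$. It acts on the spaces $L_i$ by the injective map $\ell\mapsto M^\top\ell M$. Hence $\delta_m=\delta_{\bar m}$ and $\rho_m=\rho_{\bar m}$. $\square$

If all equations are linear, then $\rho_m=0$. In the feasible case, (10) then gives $m^*=\max\{n-\nu(G_A),1\}$, the value found in [6].

For an important class of nonlinear networks, $\rho$ is again a graph quantity. Let $\hat G_A$ be obtained from $G_A$ by adding, for each state $j$, a second column adjacent to the equations $i$ with $j\in N_i$.

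**Corollary 1.** Suppose that $F$ is diagonal and nonsingular, all $Q_i$ are diagonal, and $A_{jj}$ is free for every $j\in\bigcup_iN_i$. If a) holds, then $\rho(T)=|\bigcup_{i\in T}N_i|$. If Problem (3) is feasible and $d=n-\nu(\hat G_A)$, then
$$\max\{d,1\}\le m^*\le d+1.$$

*Proof.* Here a) says that every state is reached from an input in the directed graph of the system. Specialize to $F=I_n$. Keep a spanning forest rooted at the inputs, with unit weights. Keep self-loops with distinct negative weights $-\gamma_j$ at the states $j\in\bigcup_iN_i$, and set all other entries to zero.

For two such states $j$ and $l$, the trace of $\Gamma_j(-s)^\top\Gamma_j(s)$ has a pole at $\gamma_l$ exactly when $l$ lies on the path to $j$. These matrices are therefore linearly independent, and they remain so generically. This proves the formula for $\rho$.

It follows that the vectors $(p_i,\ell_i)$ are the rows of a generic matrix whose graph is $\hat G_A$ with the input columns added. Lemma 4 requires a matching that covers all these rows. It also requires one after a row adjacent to the new columns of any one nonempty $N_j$ is appended. The first requirement gives $m\ge d$. Without the input columns, each of these graphs has deficiency at most $d+1$. Apply (10) to them, counting the appended row as forbidden. It shows that $m=d+1$ suffices whenever some $m$ does. $\square$

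For instance, consider (2) with one input. If $T$ contains both equations of exactly $l$ particles, then $\delta_1(T)=\max\{l-1,0\}$ and $\rho_1(T)\ge l$. Hence $m^*=1$, whereas the linear optimum is $p=n/2$.

The next example shows that the optimum can depend on $\mathcal F$. Consider
$$\begin{aligned}0&=a_1v_1+(Bu)_1,\\ 0&=a_jv_j+a_j'v_1+(Bu)_j,&& j=2,\dots,p,\\ \dot z_i&=g_i(v_1,\dots,v_p)+(Bu)_{p+i},&& i=1,\dots,p,\end{aligned}$$
where all linear and quadratic coefficients of $g_i$ are free. The linear optimum is $p$ in both of the following cases.

1. Let $\mathcal F=\emptyset$ and $m\le p$. The transfer matrix to $v$ is constant and has rank $m$. Thus $\rho_m(T)=m(m+1)/2$ if $T$ contains a differential equation, and $\delta_m(T)=0$ otherwise. Since $\delta_m(R)=p-m$, the optimum is the least $m$ with $m(m+3)>2p$. This is asymptotic to $\sqrt{2p}$.
2. Let $\mathcal F=\{2,\dots,p\}$. The transfer matrix to $v$ is constant and has rank one, so $\rho_m\le1$. Condition b) forces $\delta_m(R)=0$, and $m^*=p$.

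In case 1, the saving is not confined to rare parameters. Let the Hessians of the $g_i$ be independent standard Gaussian symmetric matrices. Fix $\epsilon>0$ and let $m=\lceil(2+\epsilon)\sqrt p\,\rceil$. The forms $Q_y$, $y\in Y$, restricted to the range of the transfer matrix, then form a uniformly random $(p-m)$-dimensional subspace of the symmetric $m\times m$ matrices. The positive semidefinite cone has statistical dimension $m(m+1)/4$. By [20, Theorem I], the subspace meets this cone only at $0$ with probability tending to one as $p\to\infty$. Hence the system is LC with probability tending to one.

### D. Algorithm for Problem (3)

Condition b) involves exponentially many sets. Lemma 4 replaces them by at most $n+1$ rank computations.

**Algorithm 1** (with an integer confidence parameter $b\ge1$).

1. If a) fails for $B^{(1)}$, report infeasibility and stop.
2. For $m=1,\dots,\bar m$, do the following with the pattern $B^{(m)}$.
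   - Draw the free entries of $F,A,B,Q$, and of a second copy $Q'$, independently and uniformly from $\{1,\dots,2^b(n+1)^2(2n+1)\}$.
   - Compute $\hat\Gamma(s)=\operatorname{adj}(sF-A)B$. Let $h_i$ and $h_i'$ be the coefficient vectors of $\hat\Gamma(-s)^\top Q_i\hat\Gamma(s)$ and $\hat\Gamma(-s)^\top Q_i'\hat\Gamma(s)$.
   - Test whether the rows $(p_i,h_i)$, $i\in R$, are independent. For each $j$ with $N_j\not\subseteq Z_\emptyset$, test whether they remain independent when $(0,h_j')$ is appended.
   - If all tests succeed, output $B^{(m)}$ and stop.
3. Report infeasibility.

**Theorem 4.** Algorithm 1 runs in time polynomial in $n$ and $b$. Every pattern that it outputs is feasible for Problem (3). If the problem is feasible, the algorithm outputs an optimal solution with probability at least $1-2^{-b}$.

*Proof.* For a generic linear part, $\Gamma_l=0$ for $l\in Z_\emptyset$. If $l\notin Z_\emptyset$, some maximum matching avoids column $l$. Then $\ker P(s)$ contains a vector with a nonzero $l$-th entry, so $\Gamma_l\ne0$. Hence $L_j\ne0$ exactly when $N_j\not\subseteq Z_\emptyset$.

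By Lemma 4, b) holds exactly when each tested matrix has a minor of full row size that is a nonzero polynomial in the sampled parameters. Successful tests certify this. By Theorem 2, every output is therefore feasible.

For $m=m^*$, choose one such minor for each test. The matrix entries have degree at most $2n+1$, so the product of the minors has degree at most $(n+1)^2(2n+1)$. By the Schwartz–Zippel lemma [21], it vanishes at the sample with probability at most $2^{-b}$.

Finally, the adjugate can be computed by interpolation. The tested matrices have at most $n+1$ rows, $O(n^3)$ columns, and integer entries of polynomial bit length. Their ranks can be computed in polynomial time. $\square$

Under the assumptions of Corollary 1, each rank test is a bipartite matching problem. In that case, $m^*$ can be computed exactly in deterministic polynomial time.

## V. Conclusion

We studied solvable descriptor networks whose equations are nonlinear only in variables that also enter them linearly. For a generic linear part and almost every quadratic part, the terms of order at most two decide smooth local controllability, both in finite time and in small time. The finite-time criterion leads to a second-order Hall condition. This condition gives a randomized polynomial-time solution of MCP0 with forbidden equations, where controllability is required on a nonempty open set of parameters.

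Two questions remain open. We do not have a graph formula for $\rho$, or a deterministic polynomial-time algorithm, for general structures. We have also not minimized the number of inputs for STLC. Theorem 1 supplies the criterion, but adding entries to $B$ changes the spaces $K_N$, so the monotonicity argument of Theorem 3 does not carry over.
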